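# For Whom the Server Waits: Optimal Time Complexity of Parallel SGD with a Giving Up Option

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex stochastic optimization with $n$ parallel workers whose gradient computations take random amounts of time. Each worker has its own law, which may have infinite mean or put mass on never finishing, and an algorithm may give up on a computation at any moment. The optimal running time is known for deterministic computation times, but has remained open for general random ones. We determine it for every collection of laws, up to universal constants and among all randomized algorithms. The answer is governed by the ratio of the probability of finishing within a waiting time to the expected time spent waiting. We then introduce Wait-SGD, which knows nothing about the laws and learns its waiting times from an optimistic estimate of such a ratio. It is slower than the optimum by a factor of order at most $1+J/N+\min\{J,\sqrt{nJ/N}\}$, where $N$ is the number of gradients that SGD needs and $J$ is the logarithm of the range of relevant waiting times. We prove that this factor cannot be improved. Finally, we characterize the running time when the duration of a computation may depend on the data sample.

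## 1 Introduction

The speed of a parallel learning system depends on which computations it is prepared to abandon. A gradient that is late may be almost ready, or it may never arrive. Waiting for it ties up a machine, while restarting throws away the work already done.

Take a pool of rented machines training one model. One machine usually answers in a second but sometimes hangs, so it should be restarted after about a second. Another always needs a minute. It is useful only if the rest of the pool takes about that long to assemble a minibatch, since otherwise its gradients are out of date on arrival. The right waiting time therefore depends both on the machine and on the pool, and the operator seldom knows the law of either. How fast can this pool train the model, and what does the operator's ignorance cost?

For fixed computation times, Tyurin and Richtárik (2023) found the optimal time complexity. For random times, Maranjyan et al. (2024) showed that giving up can help greatly, and proposed MindFlayer SGD. Their guarantee is an upper bound that depends on preset waiting times and on the probabilities of finishing within them, and it is shown to be optimal for deterministic times. To our knowledge, there has been no matching lower bound for general laws, and no method that is provably optimal without knowing them.

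We settle both questions with an idea from the bandit model of Sharoff, Mehta and Ganti (2020). They treat each waiting time as an arm and rate it by expected reward divided by expected time consumed. Here the reward is a finished gradient. The ratio limits what any scheduler can get from a worker in a window of time, which gives the lower bound. Optimism about the ratio gives the algorithm.

The contributions are the following.

- Section 4 determines the optimal time complexity for **every** collection of laws, up to universal constants. No moment assumption is made. The lower bound covers all randomized algorithms, including those that pause and resume computations.
- Section 5 presents Wait-SGD, which needs no information about the laws.
- Section 6 gives matching upper and lower bounds on the price of not knowing the laws. The price is a constant once the problem calls for logarithmically many gradients per worker.
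- Section 7 allows computation times to depend on the samples, and shows that the complexity can then be polynomially larger.

## 2 Parallel optimization with a giving up option

### 2.1 The game

A *problem* consists of a function $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, and a stochastic gradient $g(x,\xi)$ with $\xi\sim\mathcal D$. We assume that $\nabla f$ is $L$-Lipschitz and that
$$f(0)-\inf f\le\Delta,\qquad \mathsf E\,g(x,\xi)=\nabla f(x),\qquad \mathsf E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

A *profile* $F=(F_1,\dots,F_n)$ lists the distribution functions of the workers' computation times, which take values in $\{1,2,\dots\}\cup\{\infty\}$. We assume that some worker finishes with positive probability. Time passes in ticks, under these rules.

1. In each tick, each worker idles, advances one of its unfinished jobs, or opens and advances a new job at a point $x$. The algorithm makes all these choices.
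2. A new job on worker $i$ receives a fresh hidden pair $(\tau,\xi)$ with $\tau\sim F_i$ and $\xi\sim\mathcal D$.
3. A job finishes once it has been advanced for $\tau$ ticks. The algorithm sees $g(x,\xi)$ at the end of that tick.

To give up on a job is never to advance it again. Communication and server computation are free. Except in Section 7, $\tau$ and $\xi$ are independent.

An algorithm $\mathsf A$ is any randomized rule for playing this game. It knows $n,L,\Delta,\sigma$ and a target $\varepsilon$, halts after a random number $T$ of ticks, and outputs $\hat x$. It is *correct for $F$* if $\mathsf E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every problem. We write $\mathrm{Time}(\mathsf A,F)$ for the supremum of $\mathsf E\,T$ over problems.

Throughout, $c$ and $C$ are positive universal constants, and
$$K=\lceil 4L\Delta/\varepsilon\rceil,\qquad B=\max\{1,\lceil 2\sigma^2/\varepsilon\rceil\},\qquad N=KB .$$
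The lower bounds assume $L\Delta/\varepsilon\ge 30000$. No constants have been optimized.

### 2.2 Minibatch SGD in this framework

By smoothness, a step $x^+=x-G/L$ satisfies
$$\|\nabla f(x)\|^2\le 2L\big(f(x)-f(x^+)\big)+\|G-\nabla f(x)\|^2. \tag{1}$$
Take $K$ steps from $0$, with each $G$ the average of $B$ independent stochastic gradients at the current point. Let $\hat x$ be uniform over the $K$ points from which a step was taken. Summing (1) gives
$$\mathsf E\|\nabla f(\hat x)\|^2\le 2L\Delta/K+\sigma^2/B\le\varepsilon .$$
When $\tau$ and $\xi$ are independent, selecting gradients by their timing does not change their law. Any scheduler that looks only at timings and delivers $K$ successive batches of size $B$ is therefore correct.

## 3 Related work

Arjevani et al. (2023), building on Carmon et al. (2020), showed that order $N$ stochastic gradients are necessary. We use their hard function and their random rotation. Tyurin and Richtárik (2023) turned that construction into a time lower bound by measuring how long each new coordinate takes to discover, and we follow this plan. Later work treats time-varying worker speeds (Tyurin, 2024), heavy-tailed gradient noise (Wu and Luo, 2026) and variance reduction (Tovmasyan et al., 2026). In those models a restart does not draw a new computation time.

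The closest work is MindFlayer SGD (Maranjyan et al., 2024). The upper half of Theorem 1 is essentially their scheme with well-chosen waiting times. The new part of that theorem is the lower bound. Begunov and Tyurin (2026) study a random model parameterized by the workers' mean times. They give a lower bound for that model and show that synchronous SGD comes within a logarithmic factor of it in several regimes. The examples in Section 4 show that means do not determine the complexity of an individual profile. Maranjyan et al. (2025) use bandit methods to learn how many tasks to assign to each worker, rather than when to abandon one.

Restarts have a longer history. For one processor seeking one success, Luby, Sinclair and Zuckerman (1993) expressed the optimal restart time through the same ratio, and showed that an unknown law costs a logarithmic factor. Lemma 2 and the two-point laws behind Theorem 3 are adapted from their work. Luby and Ertel (1994) consider identical processors seeking one success. Gagliolo and Schmidhuber (2007), Sharoff et al. (2020) and Cayci et al. (2020) learn waiting times for a single sequential process. Our setting has many different workers, and a success counts only if it arrives soon enough to be used. Each worker may also have too few successes to identify its best waiting time.

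## 4 A ratio that governs the running time

For $\tau_i\sim F_i$ and an integer $t\ge1$, define
$$\rho_i(t)=\max_{h\in\{1,\dots,t\}}\frac{F_i(h)}{\mathsf E\min\{\tau_i,h\}},\qquad t^*(F)=\min\Big\{t\ge1:\ t\sum_{i=1}^n\rho_i(t)\ge B\Big\}. \tag{2}$$
The fraction is the reward-to-time ratio of Sharoff et al. (2020). The restriction $h\le t$ couples the workers: none should wait longer than the pool needs for a batch.

The first lemma says that no scheduling rule beats the best ratio. We state it for jobs carrying a mark $z\in\{0,1\}$ determined by $(\tau,\xi)$, because in the lower bounds only some gradients are informative.

**Lemma 1.** *Fix an algorithm, a worker, and the $t$ ticks following a stopping time. Given the past, including the hidden pairs of all earlier jobs, the expected number of jobs with $z=1$ that the worker both opens and finishes in these ticks is at most*
$$t\cdot\max_{h\le t}\frac{\Pr(z=1,\ \tau\le h)}{\mathsf E\min\{\tau,h\}} .$$

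The second says that little is lost by using powers of two and charging each job its full waiting time.

**Lemma 2.** *For every $i$ and $t$ there is a power of two $h<2t$ with $F_i(h)/h\ge\rho_i(t)/8$.*

Both lemmas are proved in Appendix A. They lead to the following characterization, proved in Appendix C.

**Theorem 1.** *For every profile $F$,*
$$c\,K\,t^*(F)\ \le\ \inf_{\mathsf A\text{ correct for }F}\mathrm{Time}(\mathsf A,F)\ \le\ 36\,K\,t^*(F).$$

Three examples show what (2) contains.

- **Fixed times** $\tau_1\le\dots\le\tau_n$. Here $t^*\asymp\min_k\max\{\tau_k,\ B/\sum_{i\le k}\tau_i^{-1}\}$, which recovers the complexity of Tyurin and Richtárik (2023).
- **Failures.** If each $\tau_i$ is $1$ or $\infty$ with equal probability, then $t^*=\lceil 2B/n\rceil$, although every mean is infinite.
- **Occasional fast jobs.** Let $F_i(h)=(h/M)^\gamma$ for $h\le M$, with $\gamma\ge1$ and $n\ge B$. Then $t^*\asymp\max\{1,M(B/n)^{1/\gamma}\}$, although every mean is of order $M$. Unlike with fixed identical times, workers beyond the first $B$ keep helping.

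## 5 Wait-SGD

We now drop the assumption that $F$ is known. An *attempt with waiting time $h$* opens a job at the current iterate and advances it for at most $h$ ticks. It *succeeds* if the job finishes. We pad each attempt with idle ticks so that it lasts exactly $h$ ticks.

> **Algorithm 1: Wait-SGD**
>
> **Input:** $n,K,B,L$. Start at $x=0$.
>
> Run a phase for each of $D=1,2,4,\dots$ in turn. Let $\mathcal H$ be the set of powers of two $1,2,4,\dots$ that are at most $\max\{1,D\min(1,n/B)\}$, and let $J_D=|\mathcal H|$. During the first $5KD$ ticks of the phase, each worker separately performs steps 1 and 2 and then idles.
>
> 1. **Screen.** For each $h\in\mathcal H$, make $\lceil KD/(J_Dh)\rceil$ attempts. Let $\mathcal S$ be the set of waiting times that had a success.
> 2. **Race.** If $\mathcal S\ne\emptyset$, keep making attempts until this step has used at least $KD$ ticks. Each attempt uses an $h\in\mathcal S$ that maximizes
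> $$\frac{1+s_h}{h\,(1+a_h)}, \tag{3}$$
> where $a_h$ and $s_h$ count the attempts and successes of $h$ so far in this race.
> 3. **Replay.** Let $A_{i,h}$ be the number of attempts that worker $i$ made with $h$ in steps 1 and 2. Run $16K$ slots of $7D$ ticks. In each slot, worker $i$ makes $\lceil A_{i,h}/K\rceil$ attempts with each $h\in\mathcal H$. If a slot yields at least $B$ gradients, take an SGD step at its end using the first $B$.
>
> Halt after $K$ SGD steps in total, and output as in Section 2.2.

The schedule fits because $\sum_{h\in\mathcal H}h\le2D$. Screening takes at most $KD+2D\le3KD$ ticks, and the race takes at most $2KD$. The attempts in a slot then take at most $5D+2D$ ticks.

The design has the following motivation. The index (3) is an optimistic estimate of successes per tick, in the spirit of the Wait-UCB algorithm of Sharoff et al. (2020). We need accuracy only up to a constant factor, so one fictitious success replaces their confidence radius, and no logarithm enters. Optimism alone would keep a worker with rare successes exploring for the whole phase, whereas screening lets it act on a single success. The race then removes waiting times that passed the screen by chance. Replay spreads the learned schedule evenly over time, as a sequence of batches requires.

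## 6 Expected running time of Wait-SGD

### 6.1 Bound on the number of successes

Fix a phase, and put
$$\Lambda_i=\sum_{h\in\mathcal H}A_{i,h}F_i(h),\qquad x_i=KD\max_{h\in\mathcal H}\frac{F_i(h)}{h}.$$
Given steps 1 and 2, worker $i$ delivers at least $\Lambda_i/K$ gradients per slot in expectation. The benchmark $x_i$ is what its best rate would yield over $KD$ ticks.

**Lemma 3.** *We always have $\Lambda_i\ge x_i/J_D$. If $x_i\ge100$, then*
$$\Pr(\Lambda_i\ge x_i/400)\ge0.9\,(1-e^{-x_i/J_D}).$$

A given worker may thus be unlikely to learn a good schedule. It is enough that some of the workers do.

**Lemma 4.** *If $\sum_ix_i\ge30000\,\big(N+J_D+\min\{NJ_D,\sqrt{nNJ_D}\}\big)$, then $\sum_i\Lambda_i\ge2N$ with probability at least $3/4$.*

These lemmas and Theorem 2 are proved in Appendix D.

### 6.2 Time bound

Since $\rho_i\le1$, every profile has $t^*\ge\max\{1,B/n\}$. For integers $t$ in this range, define
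$$J=\log_2\big(2t\min\{1,n/B\}\big)\ge1,\qquad \lambda(t)=1+\frac JN+\min\Big\{J,\sqrt{\frac{nJ}{N}}\Big\}.$$

**Theorem 2.** *Wait-SGD is correct for every profile $F$. With $t=t^*(F)$,*
$$\mathrm{Time}(\text{Wait-SGD},F)\le C\,K\,t\,\lambda(t).$$

The factor $\lambda$ is unavoidable, even for an algorithm that is told $t^*$.

**Theorem 3.** *Fix $n$ and an integer $t\ge\max\{1,B/n\}$. If $\mathsf A$ is correct for all profiles with $t^*(F)=t$, then one of these profiles has*
$$\mathrm{Time}(\mathsf A,F)\ge c\,K\,t\,\lambda(t).$$

The proof is in Appendix E. Together with Theorem 1, these results identify $\lambda$ as the worst-case price of not knowing the profile.

| Regime | Order of the price |
|---|---|
| $N\ge nJ$ | $1$ |
| $n/J\le N\le nJ$ | $\sqrt{nJ/N}+J/N$ |
| $N\le n/J$ | $J$ |

Two simpler designs are useful for comparison. Dividing time evenly over all scales, as in the universal strategy of Luby et al. (1993), guarantees a factor of order $J$, however long the run is. Letting each worker finish exploring before relying on it leads to a factor of order $1+nJ/N$. When $n=N\ge J$, both factors are of order $J$, whereas the optimal one is $\sqrt J$.

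## 7 Computation times that depend on the sample

Sharoff et al. (2020) allow reward and delay to be dependent. The analogous situation arises here when, for instance, long inputs take longer to process. Giving up then biases the gradient.

Suppose that $F$ is known, but that the joint law of $(\tau,\xi)$ on each worker is an arbitrary coupling of $F_i$ and $\mathcal D$. We regard the couplings as part of the problem, so correctness and running time are both taken in the worst case over them. Let $\mathrm{Time}^\circ(F)$ be the optimal running time. For $b\ge1$, define
$$q_i=\min\{h\ge1:\Pr(\tau_i>h)\le1/b\},\qquad \mu_i=\mathsf E\min\{\tau_i,q_i\},$$
$$t^\circ(b)=\min\Big\{t\ge1:\sum_{i:\,q_i\le t}\frac t{\mu_i}\ge b\Big\},$$
where the minima are over integers and $\min\emptyset=\infty$.

**Theorem 4.** *For every profile $F$,*
$$c\,K\,t^\circ\big(\max\{1,B/17000\}\big)\ \le\ \mathrm{Time}^\circ(F)\ \le\ 4\,K\,t^\circ(16B).$$

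The proof is in Appendix F. The bounds agree up to a constant factor in time and a constant factor in $\sigma^2/\varepsilon$. In the worst case, a worker is useful only if it waits for all but a fraction of order $1/B$ of its jobs.

For example, take $n\ge16B$ identical workers and let $B$ be large. For geometric times with mean $2$, the complexity is of order $K$ under independence and $K\log B$ under dependence. For $\Pr(\tau>h)=(1+h)^{-\alpha}$ with fixed $\alpha>0$, it rises from order $K$ to order $KB^{1/\alpha}$, however many workers are added.

## 8 Conclusion and future work

The ratio of success probability to expected waiting time determines the time complexity $Kt^*$ of parallel nonconvex stochastic optimization with independent random computation times. When the laws are unknown, the minimax complexity is $Kt^*\lambda(t^*)$, and Wait-SGD attains it.

Several questions remain. Theorem 4 assumes known laws, and the price of learning them under dependence is open. All our workers sample from one data distribution, whereas worker-specific objectives would prevent the server from ignoring slow machines. Finally, our scheduler serves any method that needs $K$ successive batches, including accelerated methods for convex problems, but we have proved matching lower bounds only in the nonconvex case.

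## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Draw in advance the pairs for the jobs that each worker may open in the window. Consider the $j$-th such job of the given worker, and condition on all randomness except that job's pair. Let $h_j\le t$ be the number of ticks it would receive in the window if it never finished, with $h_j=0$ if it is not opened.

Until the job finishes, the actual run agrees with this hypothetical one. The job therefore receives $\min\{\tau,h_j\}$ ticks, and it finishes in the window exactly when $\tau\le h_j$. Hence its probability of finishing with $z=1$ is at most the maximal ratio times the expected number of ticks it receives. Sum over $j\le t$, and use that the worker has only $t$ ticks. ∎

**Proof of Lemma 2.** Let $h_0$ attain $\rho_i(t)$. Let $h_1$ be the smaller of $h_0$ and $\min\{h:F_i(h)\ge1/2\}$. Then $F_i(h_1)\ge F_i(h_0)/2$, and
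$$\mathsf E\min\{\tau_i,h_0\}\ge\sum_{k=0}^{h_1-1}\Pr(\tau_i>k)\ge h_1/2 .$$
Thus $F_i(h_1)/h_1\ge\rho_i(t)/4$. Rounding $h_1$ up to a power of two loses at most another factor of $2$. ∎

## Appendix B. The hard problem

For $y\in\mathbb R^m$, let $\mathrm{prog}_\alpha(y)$ be the largest $j$ with $|y_j|>\alpha$, or $0$ if there is none. We rely on one published result.

**Fact** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). *For each $m\ge1$ there is a function $\Phi:\mathbb R^m\to\mathbb R$ such that:*

1. *$\Phi(0)-\inf\Phi\le12m$;*
2. *$\nabla\Phi$ is $152$-Lipschitz and $\|\nabla\Phi(y)\|_\infty\le23$;*
3. *$\mathrm{prog}_0(\nabla\Phi(y))\le\mathrm{prog}_{1/2}(y)+1$;*
4. *if $j=\mathrm{prog}_1(y)+1\le m$, then $|\partial_j\Phi(y)|>1$.*

The construction below is that of Arjevani et al. Set
$$m=\lfloor L\Delta/(30000\varepsilon)\rfloor\ge cK,\qquad p=\min\{1,17000/B\},\qquad R=230\sqrt m .$$
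The sample is $\xi=z\sim\mathrm{Bernoulli}(p)$. Obtain $\gamma(y,z)$ from $\nabla\Phi(y)$ by multiplying the coordinates beyond $\mathrm{prog}_{1/4}(y)$ by $z/p$. By item 3, at most one nonzero coordinate is affected. So $\gamma$ is unbiased, has variance at most $529(1-p)/p$, and is supported on the first $\mathrm{prog}_{1/4}(y)+z$ coordinates.

Let $U\in\mathbb R^{d\times m}$ have orthonormal columns $u_j$. Put $\kappa(x)=\sqrt{1+\|x\|^2/R^2}$ and $\psi(x)=x/\kappa(x)$, and define
$$f_U(x)=\Phi(U^\top\psi(x))+\frac{\|x\|^2}{10},\qquad g_U(x,z)=\psi'(x)\,U\gamma(U^\top\psi(x),z)+\frac x5 .$$
The Jacobian $\psi'=(I-\psi\psi^\top/R^2)/\kappa$ has norm at most $1/\kappa$ and is $3/R$-Lipschitz. Since $\|\nabla\Phi\|\le R/10$, the gradient of $f_U$ is $155$-Lipschitz. Moreover,
$$\mathrm{prog}_1(U^\top\psi(x))<m\quad\Longrightarrow\quad\|\nabla f_U(x)\|\ge1/2. \tag{4}$$
Indeed, if $\|x\|>R/2$, the norm is at least $R/10-R/(5\sqrt5)>2$. Otherwise $\kappa\le\sqrt5/2$, and the index $j$ of item 4 has $|\langle u_j,\psi(x)\rangle|\le1$. In that case
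$$|\langle u_j,\nabla f_U(x)\rangle|\ge\frac{1-1/20}{\kappa}-\frac\kappa5>\frac12 .$$

With $\beta=620\sqrt\varepsilon/L$, the hard problem is
$$f(x)=4\sqrt\varepsilon\,\beta f_U(x/\beta),\qquad g(x,z)=4\sqrt\varepsilon\,g_U(x/\beta,z).$$
Its gradient is $L$-Lipschitz, its initial gap is at most $29760\,\varepsilon m/L\le\Delta$, and its variance is at most $8464\,\varepsilon(1-p)/p\le\sigma^2$.

Define the *level* of a run as follows. It starts at $0$. For $k<m$, it rises from $k$ to $k+1$ at the end of the first tick in which a job opened at level $k$ finishes with $z=1$. An algorithm that has halted is regarded as idle.

**Lemma 5.** *Fix a profile, or a distribution over profiles, for which $\mathsf A$ is correct. Suppose that for every $d$ and $U$, level $m$ is reached within $T_0$ ticks with probability at most $1/4$. Then $\mathsf E\,T\ge0.4\,T_0$ for some $U$ and one of the profiles. This also holds when $\tau$ and $z$ have a fixed dependent coupling on each worker.*

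**Proof.** Draw $U$ uniformly. Within $T_0$ ticks the algorithm chooses at most $Q=n\lfloor T_0\rfloor+1$ points, counting its output. For such a point $x$, write $y=\psi(x/\beta)$. Call the point *lucky* if $\mathrm{prog}_{1/4}(U^\top y)$ exceeds the level at which it is chosen. We first show that a lucky point occurs with probability at most $1/10$ when $d\ge Q+m+160R^2Qm$.

Condition on all randomness except $U$. Keep a record that receives $U^\top y$ whenever a point is chosen, and $u_k$ whenever the level rises to $k$. Stop after recording the first lucky point. Until then, a job opened at level $k$ returns a vector that depends on $U$ only through $U^\top y$ and the first $k+z$ columns. Those columns are in the record when the vector is returned. So each chosen point is a function of the preceding record.

Let $V$ be the span of the recorded points $y$ and columns, and let $\Pi$ be the projection onto $V$. An orthogonal map that fixes $V$ pointwise leaves the record unchanged when applied to $U$. The conditional law of $U$ is therefore invariant under such maps. We track
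$$W=\sum_{j>\text{level}}\|\Pi u_j\|^2 .$$

- A new point adds at most one unit direction $e\perp V$, determined by the record. By invariance, $\mathsf E\langle u_j,e\rangle^2\le1/(d-Q-m)$. So $W$ increases by at most $m/(d-Q-m)$ in expectation.
- Suppose the level rises to $k$ while $W<1$, and let $w=\|\Pi u_k\|^2$. The new direction is $(u_k-\Pi u_k)/\sqrt{1-w}$. Its inner product with $u_j$, for $j>k$, is $-\langle\Pi u_k,\Pi u_j\rangle/\sqrt{1-w}$. Each remaining term of $W$ thus grows by a factor of at most $1/(1-w)$, and $W$ becomes at most $(W-w)/(1-w)\le W$.

By Markov's inequality, the increases of the first kind total less than $1/(16R^2)$ with probability at least $9/10$. In that case $W<1/(16R^2)$ throughout. A recorded $y$ lies in $V$ and has norm at most $R$, so $|\langle u_j,y\rangle|<1/4$ for every $j$ above the level. No point is then lucky.

If $T\le T_0$, no point is lucky, and the level is below $m$, then (4) gives $\|\nabla f(\hat x)\|^2\ge4\varepsilon$. By correctness, this inequality holds with probability at most $1/4$. Hence $\Pr(T\le T_0)\le1/10+1/4+1/4=0.6$. Thus $\mathsf E\,T\ge0.4\,T_0$ on average over $U$ and the profile, and therefore for some choice of them. ∎

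## Appendix C. Proof of Theorem 1

**Lower bound.** Let $t=t^*(F)$, $a=136000$ and $s=\lfloor(t-1)/a\rfloor$, so that $s+1\ge t/a$. Call a level $k<m$ *short* if it is reached and then left within $s$ ticks.

If $s=0$, no level is short. Otherwise, Lemma 1, the monotonicity of $\rho_i$ and the minimality of $t$ give
$$\Pr(k\text{ is short})\le p\,s\sum_i\rho_i(s)\le\frac{p\,s\,B}{t-1}\le\frac{17000}{a}=\frac18 .$$
Reaching level $m$ within $T_0=m(s+1)/2$ ticks requires at least $m/2$ short levels. By Markov's inequality, this has probability at most $1/4$. Lemma 5 gives $\mathrm{Time}(\mathsf A,F)\ge0.4\,T_0\ge cKt$.

**Upper bound.** Let $Y$ be a sum of independent Bernoulli variables with mean $\mu\ge2B$. Chebyshev's inequality gives
$$\Pr(Y\le B-1)\le\frac{\mu}{(\mu/2+1)^2}\le\frac12. \tag{5}$$
Take $h_i$ from Lemma 2. In each slot of $18t$ ticks, let worker $i$ make $\lceil16t/h_i\rceil$ attempts with waiting time $h_i$. The expected number of successes is at least $2t\sum_i\rho_i(t)\ge2B$. By (5), each slot independently supplies a batch with probability at least $1/2$. So $K$ batches take at most $36Kt$ ticks in expectation. ∎

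## Appendix D. Proofs of Lemmas 3 and 4 and Theorem 2

**Proof of Lemma 3.** Drop the index $i$. Let $h^*$ maximize $F(h)/h$ over $\mathcal H$, and put $\varphi=F(h^*)$. Split $\Lambda=\Lambda'+\Lambda''$ into the contributions of the screen and the race. The term $\Lambda'$ is deterministic and at least $x/J_D$, which proves the first claim.

For the second claim we may assume $\Lambda'<x/400$. We have $h^*\in\mathcal S$ with probability at least $1-e^{-x/J_D}$. Conditionally on this event, we use three estimates.

1. The other screening attempts are unaffected by the conditioning, so $\mathsf E|\mathcal S\setminus\{h^*\}|\le\Lambda'$. Hence $|\mathcal S|\le1+x/20$, except with probability $1/20$.
2. During the race, $\exp(a_{h^*}\varphi/2-s_{h^*})$ is a supermartingale, since $1-\varphi(1-1/e)\le e^{-\varphi/2}$. By Ville's inequality, $a_{h^*}\varphi\le2s_{h^*}+8$ throughout, except with probability $e^{-4}$.
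3. The process $\exp\big(\sum_hs_h-2\sum_ha_hF(h)\big)$ is also a supermartingale, since $1+(e-1)F(h)\le e^{2F(h)}$. So $\sum_hs_h\le2\Lambda''+4$ at the end, except with probability $e^{-4}$.

All three hold with conditional probability at least $0.9$. The second gives $(1+a_{h^*})\varphi\le9(1+s_{h^*})$, so the index of $h^*$ never falls below $x/(9KD)$. Every waiting time used in the race had at least this index just before its last attempt. In terms of the final counts, this means that
$$1+s_h\ge\frac{x}{9KD}\,h\,a_h\qquad\text{for all }h\in\mathcal S .$$
Sum over $\mathcal S$ and use $\sum_hha_h\ge KD$. With the first and third estimates, this yields
$$2\Lambda''\ge\frac x9-\frac x{20}-5\ge\frac x{200}\qquad\text{for }x\ge100. \qquad ∎$$

**Proof of Lemma 4.** Write $X=\sum_ix_i$. If $n\ge NJ_D$, then $X\ge2NJ_D$, and the first claim of Lemma 3 suffices.

Otherwise $X\ge30000\sqrt{nNJ_D}\ge30000\,n$. Call a worker *heavy* if $x_i\ge X/(2n)$. Heavy workers have $x_i\ge100$ and account for at least half of $X$. If one of them has $x_i\ge\max\{800N,2J_D\}$, it alone suffices, because $0.9(1-e^{-2})>3/4$.

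Suppose there is no such worker. For heavy workers, let $Y_i=\min\{\Lambda_i,2N\}$. These variables are independent, and Lemma 3 gives
$$\mathsf E\,Y_i\ge\tfrac12\min\{x_i/400,\,2N\}\,\min\{1,\,x_i/J_D\}.$$
If $x_i\le800N$, the right side is at least $(x_i/800)\min\{1,X/(2nJ_D)\}$. If not, then $x_i<2J_D$, and it is at least $Nx_i/(2J_D)$. Summing over heavy workers,
$$\mu:=\sum_i\mathsf E\,Y_i\ge\min\Big\{\frac X{1600},\ \frac{X^2}{3200\,nJ_D},\ \frac{NX}{4J_D}\Big\}\ge16N .$$
The variance of $\sum_iY_i$ is at most $2N\mu$. By Chebyshev's inequality,
$$\Pr\Big(\sum_iY_i<2N\Big)\le\frac{2N\mu}{(\mu-2N)^2}\le\frac{8}{49}<\frac14. \qquad ∎$$

**Proof of Theorem 2.** Consider a phase with $D=v\lambda t$, where $\lambda=\lambda(t)$ and $v\ge16$.

The workers with $\rho_i(t)\ge B/(2nt)$ have total ratio at least $B/(2t)$. For each of them, the waiting time $h$ of Lemma 2 satisfies both $h<2t$ and $h\le8/\rho_i(t)\le16nt/B$. It therefore belongs to $\mathcal H$, and
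$$\sum_ix_i\ge KD\cdot\frac{B}{16t}=\frac{vN\lambda}{16}.$$
Since $\lambda\le3J$, we have $J_D\le J+\log_2(v\lambda)\le(3+\log_2v)J$. The threshold in Lemma 4 is thus at most $30000(3+\log_2v)N\lambda$. So the lemma applies whenever $v\ge v_0$, for a universal constant $v_0$.

Suppose that $\sum_i\Lambda_i\ge2N$. By (5), the replay slots then independently supply batches with probability at least $1/2$ each. By Chebyshev's inequality, fewer than $K$ of the $16K$ slots do so with probability at most $4/49$. Hence every phase with $D\ge v_0\lambda t$ ends the run with probability at least $\frac34\cdot\frac{45}{49}>\frac23$, whatever happened earlier.

A phase lasts at most $117KD$ ticks. If $D_0$ is the first power of two that is at least $v_0\lambda t$, then
$$\mathsf E\,T\le117KD_0\Big(1+\sum_{j\ge0}(2/3)^j\Big)\le CKt\lambda .$$
In particular, the algorithm halts almost surely. It schedules by timings alone, so it is correct by Section 2.2. ∎

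## Appendix E. Proof of Theorem 3

Let $\rho=B/(nt)\le1$ and $J'=\lfloor J\rfloor\ge J/2$. Independently for each worker, draw $h_i$ uniformly from $\{1,2,4,\dots,2^{J'-1}\}$. Note that $h_i\le\min\{t,1/\rho\}$. Let $\tau_i=h_i$ with probability $\rho h_i$, and let $\tau_i=\infty$ otherwise.

Then $\rho_i(s)\le\rho$ for all $s$, with equality at $s=t$. Every such profile therefore has $t^*=t$, and Theorem 1 gives the lower bound $cKt$. It remains to obtain the other two terms of $\lambda$.

Fix $U$ and $T_0$. Let $Z_i$ count the jobs that worker $i$ finishes within $T_0$ ticks. Condition on all randomness except $h_i$ and this worker's computation times. Consider the hypothetical run in which none of its jobs finishes, and let $b_h$ be the number of its jobs that receive at least $h$ of the first $T_0$ ticks. The powers of two up to any number sum to at most twice that number. Hence $\sum_hhb_h\le2T_0$, where $h$ ranges over powers of two.

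The actual run agrees with the hypothetical one until worker $i$ first finishes a job. A union bound gives
$$\Pr(Z_i\ge1)\le\frac1{J'}\sum_hb_h\,\rho h\le\frac{4\rho T_0}{J}.$$
At most $T_0/h_i$ of the worker's jobs receive $h_i$ ticks. Given $h_i$ and the run so far, each finishes at that moment with probability $\rho h_i$. After the first finished job, the expected number of further ones is therefore at most $\rho T_0$. So
$$\mathsf E\,Z_i\le\frac{4\rho T_0}{J}\,(1+\rho T_0).$$

Put $X=n\rho T_0$, so that $T_0=Kt\,X/N$. Reaching level $m$ requires at least one finished job. It also requires $m$ finished jobs with $z=1$. The expected number of these is $p\sum_i\mathsf E\,Z_i$, because a job's mark does not affect the run before the job finishes. Since $m/p\ge c_1N$ for a universal $c_1\in(0,1]$,
$$\Pr(\text{level }m\text{ within }T_0\text{ ticks})\le\min\Big\{\frac{4X}{J},\ \frac{4X(1+X/n)}{c_1NJ}\Big\}.$$
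This is at most $1/4$ for $X=J/16$, and also for $X=(c_1/32)\min\{NJ,\sqrt{nNJ}\}$. Lemma 5 then gives the lower bounds
$$cKt\,\frac JN\qquad\text{and}\qquad cKt\min\Big\{J,\sqrt{\frac{nJ}N}\Big\}.$$
The largest of the three bounds is at least a universal constant times $Kt\lambda(t)$. ∎

## Appendix F. Proof of Theorem 4

**Lower bound.** Take $b=1/p=\max\{1,B/17000\}$. For a job on worker $i$, draw $\omega$ uniformly from $(0,1)$ and set
$$\tau=\min\{h:F_i(h)\ge\omega\},\qquad z=\mathbf 1[\omega>1-p].$$
The marginals are as required, and $z=1$ implies $\tau\ge q_i$. Therefore
$$\max_{h\le s}\frac{\Pr(z=1,\ \tau\le h)}{\mathsf E\min\{\tau,h\}}\le p\,\frac{\mathbf 1[q_i\le s]}{\mu_i}.$$
The function $s\mapsto\mathbf 1[q_i\le s]/\mu_i$ is nondecreasing. The lower bound in Appendix C now applies with this function in place of $\rho_i$, with $b$ in place of $B$, and with $t=t^\circ(b)$. If $t^\circ(b)=\infty$, the level never rises, and Lemma 5 applies to every $T_0$.

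**Upper bound.** Take $b=16B$ and suppose that $t=t^\circ(b)$ is finite. Use only the workers with $q_i\le t$. To form a batch at $x$, each of them runs jobs back to back, giving up after $q_i$ ticks. Stop opening jobs once $b$ have been opened in total, breaking ties by worker index. Then wait until each of these jobs has finished or reached its limit.

Number the jobs in order of opening. The worker $i_j$ of job $j$ is determined by the pairs of the earlier jobs, and the pair of job $j$ is fresh. If $\ell_j$ is the time spent on job $j$, then $\mathsf E[\ell_j/\mu_{i_j}]=1$.

Suppose the last job is opened in tick $T'$. Every participating worker is busy during the first $T'-1$ ticks, so
$$(T'-1)\sum_{i:\,q_i\le t}\frac1{\mu_i}\le\sum_{j=1}^b\frac{\ell_j}{\mu_{i_j}} .$$
Taking expectations gives $\mathsf E[T'-1]\le t$. The batch ends by tick $T'-1+t$, so it takes at most $2t$ ticks in expectation.

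Let $I_j$ indicate that job $j$ finishes. Set $G=\frac1b\sum_jI_j\,g(x,\xi_j)$ and $\zeta_j=g(x,\xi_j)-\nabla f(x)$. Given the earlier jobs, the mean of $I_j\zeta_j$ equals minus the mean of $(1-I_j)\zeta_j$. By Cauchy–Schwarz, its norm is at most $\sigma/\sqrt b$. Separating these conditional means from the martingale part gives
$$\mathsf E\Big\|\frac1b\sum_jI_j\zeta_j\Big\|^2\le\frac{4\sigma^2}{b}.$$
The fraction of abandoned jobs lies in $[0,1]$ and has mean at most $1/b$. Hence
$$\mathsf E\|G-\nabla f(x)\|^2\le\frac{8\sigma^2}{b}+\frac2b\|\nabla f(x)\|^2 .$$
Take $2K$ steps with such batches, and let $\hat x$ be uniform over the points from which a step was taken. Summing (1) gives
$$\frac78\,\mathsf E\|\nabla f(\hat x)\|^2\le\frac{L\Delta}{K}+\frac{\sigma^2}{2B}\le\frac\varepsilon2 .$$
The algorithm is thus correct for every coupling, and its expected running time is at most $4Kt$. ∎
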